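# Contextual Causal Bayesian Optimisation with Downstream Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Arsenyan, Grosnit, Bou-Ammar and Dalalyan proved that contextual causal Bayesian optimisation over $m$ policy scopes has regret $\sqrt{mT}$, up to logarithms, for very smooth kernels and arbitrary context distributions. Their framework lets an intervention influence the context of a later intervention, but their theorem does not cover this case. We determine how far the guarantee extends. If a $d$-dimensional intervention acts on the context through an analytic mechanism with an unknown latent distribution, the minimax regret is $m(T/m)^{\max\{1/2,\,d/(d+2)\}}$ up to logarithms. The square-root rate therefore survives exactly when $d\le2$. The lower bound already holds for a four-node unconfounded graph with known quadratic structural equations. The upper bound is attained by a multilevel algorithm that also learns an unknown Gaussian process reward.

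## 1 Introduction

Bayesian optimisation searches for the best intervention on a system whose response is costly to evaluate. Its causal variant (Aglietti et al., 2020) uses a graph to decide which variables to set. Its contextual variant (Krause and Ong, 2011) adapts their values to observed variables. Arsenyan et al. (2023) combine the two by optimising over the mixed policy scopes of Lee and Bareinboim (2020). Their Theorem 1 bounds the regret by $\widetilde O(\sqrt{mT\bar\gamma_T})$, where $\bar\gamma_T$ is an information gain of the reward prior. It requires no regularity of the context distributions.

That theorem concerns a model in which the whole context is drawn before any interventional value is chosen. Policy scopes are more general. A physician may choose the doses of $d$ drugs, measure a biomarker, and then decide on a follow-up treatment. The biomarker is a context for the second decision and a consequence of the first. We call it a *downstream context*.

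One might expect that smooth structural equations suffice to retain the square-root rate. They do not. The best follow-up treatment can jump as the biomarker varies, which creates a kink in the optimal reward. The latent distribution can exploit this kink to hide a narrow peak in the value of the first decision.

Our contributions are as follows.

- We prove a regret lower bound of order $m(T/m)^{\max\{1/2,\,d/(d+2)\}}$. It holds for an explicit quadratic model, and for every reward with a kink, even when the reward is known. For $m=1$ it also holds under centred Gaussian priors with polylogarithmic information gain.
- We give an algorithm whose regret is, up to logarithms, this quantity plus the bound of Arsenyan et al. The added exponent depends neither on the dimension of the context nor on that of the second intervention.
- We show that learning from rewards alone raises the exponent to $(d+2)/(d+4)$. If the first intervention has a confounded context of its own, the regret can be linear.

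**Notation** We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. The projection of $\mathbb R$ onto $[-L,L]$ is $\operatorname{clip}_L$. Throughout, $T\ge m$ and
$$d_*=\max\{d,2\},\qquad \mathfrak r(m,T)=m\,(T/m)^{d_*/(d_*+2)} .$$
The symbol $\lesssim$ hides factors depending only on the constants $d,d',B,r,\kappa,\sigma$ introduced below. The symbol $\widetilde O$ also hides logarithms.

## 2 Background

**Preliminaries** A mixed policy scope is a set of pairs $(X;\mathbf C_X)$, each allowing the variable $X$ to be set as a function of the contexts $\mathbf C_X$. The rewired graph must remain acyclic. This does not prevent $\mathbf C_X$ from containing descendants of other intervened variables.

We study *two-layer scopes*. An upstream action $\mathbf X\in[0,1]^d$ is set without context. A downstream action $\mathbf A$ is then set as a function of a context $\mathbf C$. In scope $i$, also called arm $i$, the structural equations give $\mathbf C=h_i(\mathbf X,\mathbf U)$, where $\mathbf U$ is latent. Let $Q_i$ be the distribution of the random map $H=h_i(\cdot,\mathbf U)$. It is fixed and unknown.

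> At each step $t=1,\dots,T$:
>
> a) the agent chooses $i_t\in[m]$ and $\mathbf x_t\in[0,1]^d$, using the past data $\mathcal D^{t-1}$;
>
> b) the environment draws a fresh $H_t\sim Q_{i_t}$ and reveals $\mathbf c_t=H_t(\mathbf x_t)\in\mathfrak C_{i_t}$;
>
> c) the agent chooses $\mathbf a_t\in\mathfrak A_{i_t}$ and observes $y_t=f_{i_t}(\mathbf x_t,\mathbf c_t,\mathbf a_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$.

Define
$$f_i^*(\mathbf x,\mathbf c)=\max_{\mathbf a}f_i(\mathbf x,\mathbf c,\mathbf a),\qquad V_i(\mathbf x)=\int f_i^*(\mathbf x,H(\mathbf x))\,Q_i(\mathrm dH),\qquad \mu^*=\max_{i,\mathbf x}V_i(\mathbf x).$$
Let $\mathbb E_t$ be the expectation given $f_1,\dots,f_m$ and $\mathcal D^{t-1}$. The regret is
$$R_T=\sum_{t=1}^T\big\{\mu^*-\mathbb E_t[f_{i_t}(\mathbf x_t,\mathbf c_t,\mathbf a_t)]\big\}.$$
For $d=0$, these are the model and the regret of Arsenyan et al. We assume $d\ge1$.

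**Example of a downstream context** Consider the graph with edges $\mathbf X\to C\to Y$, $\mathbf X\to Y$ and $A\to Y$. The intervenable variables $\mathbf X\in[0,1]^d$ and $A\in[-1,1]$ equal zero when left alone, and
$$C=U+\langle\mathbf W,\mathbf X\rangle,\qquad Y=AC-\frac{\|\mathbf X\|^2}{16d^2}+\varepsilon. \tag{1}$$
The only unknown is the distribution of $(U,\mathbf W)$, which satisfies $|U|\le2$ and $\|\mathbf W\|\le d^{-1/2}$. There is no confounding. The scope $\{(\mathbf X;\varnothing),(A;C)\}$ can simulate every other scope, so we may take $m=1$.

If $A$ may not depend on $C$, the expected reward is affine in $d+1$ unknown parameters, and we have a linear bandit. If $\mathbf X$ is frozen, we are in the setting of Arsenyan et al. Each restricted problem has regret $\widetilde O(\sqrt T)$. We show that the full problem has regret at least of order $T^{d/(d+2)}$.

## 3 Proposed algorithm

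**High-level description** The downstream action is chosen by an upper confidence bound (UCB). The resulting optimistic reward is split into components at dyadic scales. Coarse components vary slowly with $\mathbf x$, so one observation informs many upstream actions. Fine components must be learned locally, but they are small and have small variance. An exponential-weights rule combines the scales.

The constants $d',B,r,L,\delta$ are those of Assumptions 1–3 below. We write $\mathbf z=(\mathbf x,\mathbf c)\in\mathbb R^n$, with $n=d+d'$.

**Optimistic reward** Let $\mathcal Z_i$ and $\mathcal N_i$ be smallest $1/T$-nets of $[0,1]^d\times\mathfrak C_i$ and $\mathfrak A_i$. Set $\beta=2\log(T\sum_i|\mathcal Z_i||\mathcal N_i|/\delta)$. Let $\mu_{i,t}$ and $\sigma_{i,t}$ be the posterior mean and standard deviation of $f_i$ given $\mathcal D^{t-1}$, and let $\operatorname{UCB}_{i,t}=\mu_{i,t}+\sqrt\beta\,\sigma_{i,t}$. Define the $L$-Lipschitz function
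$$F_{i,t}(\mathbf z)=\operatorname{clip}_L\Big(\frac LT+\min_{\mathbf z'\in\mathcal Z_i}\Big\{\max_{\mathbf a\in\mathcal N_i}\operatorname{UCB}_{i,t}(\mathbf z',\mathbf a)+L\|\mathbf z-\mathbf z'\|\Big\}\Big),\qquad \mathbf z\in\mathbb R^n .$$

**Decomposition into scales** Let $J=\lceil\log_2(T/m)/(d_*+2)\rceil$. For a function $F$ and $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_n)$, put
$$F^{(j)}(\mathbf z)=\mathbb E F(\mathbf z+2^{-j}\boldsymbol\xi)\quad(0\le j\le J),\qquad F^{(-1)}=0,\qquad F^{(J+1)}=F .$$
The components $G^j=F^{(j)}-F^{(j-1)}$, $0\le j\le J+1$, sum to $F$. Those of $F_{i,t}$ are denoted by $G^j_{i,t}$. We set $M_j=5L\sqrt n\,2^{-j}$.

**Selection of the scope and the upstream action** The candidates form the set $\mathcal B=[m]\times\{0,2^{-J},\dots,1\}^d$, of size $N$. Let $\varrho=r/(2B\sqrt n)$, and let $q$ be the least integer such that
$$\epsilon:=d\,2^{d-q}\le (20\sqrt{nNT})^{-1}.$$
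For $j\le J$, partition $[0,1]^d$ into $\lceil2^j/\varrho\rceil^d$ equal cubes, called the cubes of level $j$. Let $\mathcal H_j\subseteq\mathbb R^{\mathcal B}$ consist of the functions that, for each arm and on each such cube, are polynomials of degree less than $q$ in each variable. Let $\mathcal H_{J+1}=\mathbb R^{\mathcal B}$, and set
$$\Gamma=\sum_{j=0}^{J+1}M_j\sqrt{\dim\mathcal H_j},\qquad \eta=\frac1\Gamma\sqrt{\frac{\log(N/\delta)}T}.$$
Given a positive probability vector $p_t$ on $\mathcal B$, let $K_t^j(b,b')=\sum_l e_l(b)e_l(b')$, where $(e_l)$ is any orthonormal basis of $\mathcal H_j$ in $L^2(p_t)$.

**Algorithm 1 (Multilevel CoCa-BO).** Start with $p_1$ uniform on $\mathcal B$. For $t=1,\dots,T$:

1. Draw $b_t=(i_t,\mathbf x_t)\sim p_t$, observe $\mathbf c_t$, and set $\mathbf z_t=(\mathbf x_t,\mathbf c_t)$.
2. Let $\mathbf z_t'\in\mathcal Z_{i_t}$ be nearest to $\mathbf z_t$. Play $\mathbf a_t\in\arg\max_{\mathbf a\in\mathcal N_{i_t}}\operatorname{UCB}_{i_t,t}(\mathbf z'_t,\mathbf a)$ and observe $y_t$.
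3. For every $b\in\mathcal B$, compute
$$Z_t(b)=\sum_{j=0}^{J+1}K_t^j(b,b_t)\,G^j_{i_t,t}(\mathbf z_t),\qquad s_t(b)=\sum_{j=0}^{J+1}M_j\sqrt{K_t^j(b,b)},$$
$$g_t(b)=\operatorname{clip}_1\big(\eta Z_t(b)\big)+3\min\{\eta^2s_t(b)^2,1\}.$$
4. Set $p_{t+1}(b)\propto p_t(b)e^{g_t(b)}$ and update the posterior of $f_{i_t}$.

## 4 Regret bounds for downstream contexts

**Assumption 1 (Convex and compact domains).** The sets $\mathfrak C_i$ and $\mathfrak A_i$ are convex compact subsets of $[-B,B]^{d'}$, where $B\ge1$.

**Assumption 2 (Gaussian rewards).** The $f_i$ are independent Gaussian processes with known means and known kernels $k_i$, and their variances are at most $\kappa$. For the chosen $\delta\in(0,1/5)$, a constant $L$ is known such that the following event $\Omega_0$ has probability at least $1-\delta$: every $f_i$ is $C^2$, and $|f_i|$, $\|\nabla f_i\|$ and $\|\nabla^2f_i\|_{\rm op}$ are bounded by $L$.

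**Assumption 3 (Analytic mechanisms).** There is a known $r\in(0,1]$ such that, for $Q_i$-almost every $H$, each coordinate of $H$ extends holomorphically to $\{\mathbf w\in\mathbb C^d:\operatorname{dist}_\infty(\mathbf w,[0,1]^d)<r\}$, with modulus at most $B$.

Assumption 2 asks for one more derivative than Arsenyan et al. do. It holds with $L=O(\sqrt{\log(m/\delta)})$ for a squared exponential kernel, or a Matérn kernel of smoothness greater than 2. A known reward is the case $k_i=0$. Assumption 3 does not require the context to have a density.

Let $\gamma_i(s)$ be the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$ over the kernel matrices $\mathbf K$ of $k_i$ at $s$ points, with repetitions allowed. As in Arsenyan et al., put
$$\bar\gamma_T=\max_{n_1+\dots+n_m=T}\frac1m\sum_{i=1}^m\gamma_i(n_i).$$

A Lipschitz reward $f(c,\mathbf a)$, with $c\in[-1,1]$, *has a kink* at $c_0\in(-1,1)$ if $f^*=\max_{\mathbf a}f(\cdot,\mathbf a)$ has one-sided derivatives at $c_0$ and the right one exceeds the left one. For such rewards we use the mechanism
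$$C=c_0+s_0\sin\!\big(\tfrac\pi2(U+\langle\mathbf W,\mathbf X\rangle)\big),\qquad 0<s_0\le1-|c_0|, \tag{2}$$
with the same bounds on $(U,\mathbf W)$ as in (1). Both mechanisms satisfy Assumption 3 with $B=4$ and $r=1$.

**Theorem 1 (Lower bound).** *Suppose that all $m$ arms follow model (1), or that they all follow mechanism (2) with the same known reward having a kink at $c_0$. There is $\mathsf A_1>0$, independent of $m$, $T$ and $\sigma$, with the following property. For every algorithm and every $T\ge m$, one can assign a distribution of $(U,\mathbf W)$ to each arm so that*
$$\mathbb E R_T\ge\mathsf A_1\,\mathfrak r(m,T).$$

**Corollary 1 (Centred priors).** *Let $m=1$. For every algorithm and every $T$, there is a distribution $Q_1$, not depending on $f$ and satisfying Assumption 3 with $B=4$ and $r=1$, under which the following bounds hold. The constant $\mathsf A_1>0$ depends only on $d$ and the prior.*

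*(a) $\mathbb ER_T\ge\mathsf A_1T^{d_*/(d_*+2)}$ if $f$ is a standard Gaussian multiple of the mean reward in (1). The same holds if $f(c,a)=\tilde f(ca)$ on $[-1,1]^2$, where $\tilde f$ is a centred squared exponential process.*

*(b) $\mathbb ER_T\ge\mathsf A_1T^{(d-1)/(d+2)}$ if $f(c,a)$ is a centred isotropic squared exponential process on $[-1,1]^2$.*

**Theorem 2 (Upper bound).** *Under Assumptions 1–3, with probability at least $1-5\delta$, Algorithm 1 satisfies*
$$R_T\lesssim\sqrt{mT\bar\gamma_T\log(T/\delta)}+L\,\mathfrak r(m,T)\log^{(d+3)/2}(T/\delta).$$

We make three comments on these results.

First, the two theorems identify $\mathfrak r(m,T)$ as the minimax rate, up to logarithms, over priors with polylogarithmic information gain. All priors in Corollary 1 are of this kind, and the first has rank one. Hence, for $d\ge3$, no algorithm can extend the bound $\widetilde O(\sqrt{mT\bar\gamma_T})$ to downstream contexts. This does not contradict the theorem of Arsenyan et al., which is the case $d=0$.

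Second, the exponent has a short explanation. The hard instances hide a peak of width $1/\lambda$ and height $\lambda^{-2}$ at one of $m\lambda^d$ positions. Checking a position takes about $\lambda^2$ observations of the context. The peak therefore stays hidden until $T\approx m\lambda^{d+2}$, and costs $T\lambda^{-2}$.

Third, both the use of observed contexts and the two-layer structure matter. Appendix C proves the last two rows of the following table, in which $m=1$ and logarithms are omitted.

| Order of decisions and observations | Regret |
|---|---|
| context, action (upper bound of Arsenyan et al.) | $\sqrt T$ |
| action, context, action | $T^{\max\{1/2,\,d/(d+2)\}}$ |
| the same in model (1), learning from rewards only | $T^{(d+2)/(d+4)}$ |
| context, action, context, action, with confounded contexts | $T$ |

## 5 Related Work

The closest work is Arsenyan et al. (2023), from which we take the multi-function model and the notion of regret. Zhang and Bareinboim (2022) learn over mixed policy scopes with finite domains, and their bounds grow with the domain sizes. Sussex et al. (2023) obtain square-root rates for continuous causal models with additive noise of known distribution. In (1), the noise multiplies the action and its distribution is unknown. Astudillo and Frazier (2019) exploit an observed intermediate output when the inner function is deterministic.

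A two-layer scope is a two-step Markov decision process. Maran et al. (2024) obtain rates approaching $\sqrt T$ when transition densities are smooth, or when the Bellman optimality operator preserves smoothness. Analytic structural equations imply neither property: in (1), a deterministic context can already give a non-differentiable value. Treating $V_i$ as a Lipschitz black box gives the exponent $(d+1)/(d+2)$ (Kleinberg et al., 2008). Exploiting its semiconvexity gives $(d+2)/(d+4)$. Theorem 2 improves on both. The kink is the familiar source of non-regular inference for dynamic treatment regimes (Laber et al., 2014), where smoothing is also used (Whitehouse et al., 2025).

Several of our tools are borrowed. The decomposition into scales follows multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) and is related to algorithmic chaining (Cesa-Bianchi et al., 2017). Each scale uses the least-squares estimator of Dani et al. (2007), with a variance bonus in the spirit of Auer et al. (2002) and Bartlett et al. (2008). The treatment of the reward follows Srinivas et al. (2010).

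The lower bound uses the change-of-measure argument of Auer et al. (2002). Its perturbation is a ridge function with vanishing moments, as in Candès (1999) and the hidden-direction constructions of Diakonikolas et al. (2017). The view of random-coefficient models as tomography is found in Beran et al. (1996).

## 6 Conclusion

For two-layer scopes, the square-root guarantee of contextual causal Bayesian optimisation extends to upstream actions of dimension at most two. Beyond that, the optimal exponent is $d/(d+2)$, even for polynomial structural equations.

Some questions remain. Our algorithm needs the horizon, and its constants grow rapidly with $d$. The dependence on $m$ is shown to be optimal for a common known reward, and we make no optimality claim for the information-gain term. For the isotropic squared exponential prior and $d\ge2$, the exponent is only located between $(d-1)/(d+2)$ and $d/(d+2)$.

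# Appendix

## A Proofs of the lower bounds

### A.1 Description of the hard instances

In this appendix, the constants in $\lesssim$ depend only on $d$. We fix two objects.

The first is a random vector $\mathbf W^\circ$ with a $C^\infty$, orthogonally invariant density supported in the ball of radius $d^{-1/2}$, such that $\mathbb E(W_1^\circ)^2=1/(2d^2)$. It can be obtained by rescaling a smooth density on a thin spherical shell. For $\mathbf x\in[-1,1]^d$, the variable $\langle\mathbf W^\circ,\mathbf x\rangle$ lies in $[-1,1]$ and is distributed as $\|\mathbf x\|W_1^\circ$. The density $w$ of $W_1^\circ$ is $C^\infty$ and supported in $[-1,1]$.

The second is a function $\psi$ that vanishes outside $[-1,1]$. On that interval it is a positive multiple of $|s|-P(s)$, where $P$ is the $L^2[-1,1]$ projection of $|s|$ onto polynomials of degree at most $d+1$. We scale it so that $|\psi|\le1$. By orthogonality,
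$$\int s^l\psi(s)\,\mathrm ds=0\quad(0\le l\le d+1),\qquad \int|s|\psi(s)\,\mathrm ds>0. \tag{3}$$

Let $\lambda\ge1$ be an integer and $\alpha\in(0,1]$. The reference distribution $P_0$ of $(U,\mathbf W)$ is an equal mixture of two components.

- In the first, $\mathbf W=\mathbf W^\circ$, and $U$ is independent and uniform on $[-2,2]$.
- In the second, $\mathbf W=0$, and $U$ has density proportional to $\lambda(1+\lambda|u|)^{-2}$ on $[-2,2]$.

The second component does not respond to the action. It places many contexts near the kink, which masks the perturbation.

For $\mathbf v\in\mathcal V=\{1/\lambda,2/\lambda,\dots,1\}^d$, define $P_{\mathbf v}$ by changing only the first component. There, $U$ is given the conditional density
$$\tfrac14\big\{1+\alpha\psi\big(\lambda(u+\langle\mathbf W,\mathbf v\rangle)\big)\big\},\qquad |u|\le2 .$$
This is a density because the perturbation is bounded by one, is supported in $[-2,2]$, and has integral zero.

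Let $\nu_{0,\mathbf x}$ and $\nu_{\mathbf v,\mathbf x}$ be the densities of $\Theta=U+\langle\mathbf W,\mathbf x\rangle\in[-3,3]$ under $P_0$ and $P_{\mathbf v}$. Put
$$\Delta_{\mathbf v,\mathbf x}=\nu_{\mathbf v,\mathbf x}-\nu_{0,\mathbf x},\qquad \omega_{\mathbf v}(\mathbf x)=(1+\lambda\|\mathbf x-\mathbf v\|)^{-d-1}.$$
Summation over the lattice gives $\sum_{\mathbf v\in\mathcal V}\omega_{\mathbf v}(\mathbf x)\lesssim1$.

**Lemma 1.** *We have $\Delta_{\mathbf v,\mathbf v}(\theta)=\frac\alpha8\psi(\lambda\theta)$. For all $\mathbf x\in[0,1]^d$,*
$$\int|\theta|\,|\Delta_{\mathbf v,\mathbf x}(\theta)|\,\mathrm d\theta\lesssim\frac{\alpha}{\lambda^{2}}\,\omega_{\mathbf v}(\mathbf x),\qquad \operatorname{KL}(\nu_{0,\mathbf x}\,\|\,\nu_{\mathbf v,\mathbf x})\lesssim\frac{\alpha^2}{\lambda^{2}}\,\omega_{\mathbf v}(\mathbf x).$$

*Proof.* Let $\rho=\lambda\|\mathbf x-\mathbf v\|$ and $\Psi_\rho(s)=\mathbb E\psi(s-\rho W_1^\circ)$. Conditioning on $\mathbf W$ gives
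$$\Delta_{\mathbf v,\mathbf x}(\theta)=\tfrac\alpha8\,\mathbb E\psi\big(\lambda(\theta-\langle\mathbf W^\circ,\mathbf x-\mathbf v\rangle)\big)=\tfrac\alpha8\Psi_\rho(\lambda\theta).$$
This proves the first claim. It also shows that $\Delta_{\mathbf v,\mathbf x}$ vanishes unless both $|\theta|\le2$ and $\lambda|\theta|\le1+\rho$.

For $\rho\ge1$, write $\Psi_\rho(s)=\rho^{-1}\int\psi(u)\,w((s-u)/\rho)\,\mathrm du$. Expand $w((s-u)/\rho)$ in $u$ to degree $d+1$. The polynomial contributes zero by (3), and the remainder is $\lesssim\rho^{-d-2}$. Since also $|\Psi_\rho|\le1$, we obtain
$$|\Psi_\rho|\lesssim(1+\rho)^{-d-3}\qquad\text{for all }\rho\ge0.$$
Integrating $|\theta|$ over the support contributes a factor $(1+\rho)^2/\lambda^2$. This proves the first inequality.

On the support of $\Delta_{\mathbf v,\mathbf x}$, the second mixture component gives
$$\nu_{\mathbf v,\mathbf x}(\theta)\ge\frac{\lambda}{4(1+\lambda|\theta|)^2}\ge\frac\lambda{4(2+\rho)^2}.$$
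Bounding the divergence by the $\chi^2$ divergence, we get
$$\operatorname{KL}\le\int\frac{\Delta_{\mathbf v,\mathbf x}^2}{\nu_{\mathbf v,\mathbf x}}\lesssim\frac{\alpha^2}{(1+\rho)^{2d+6}}\cdot\frac{(1+\rho)^2}\lambda\cdot\frac{1+\rho}\lambda\le\frac{\alpha^2}{\lambda^2}\,\omega_{\mathbf v}(\mathbf x).\qquad\square$$

In *instance* $(i,\mathbf v)$, arm $i$ has latent distribution $P_{\mathbf v}$ and every other arm has $P_0$. For a function $\phi$, set
$$I_\lambda(\phi)=\lambda\int\phi(s/\lambda)\psi(s)\,\mathrm ds .$$

**Proposition 1.** *Suppose that all arms have context $\chi(\Theta)$ and the same deterministic reward $f$, with $f^*(\mathbf x,\chi(\theta))=\phi(\theta)-\zeta(\mathbf x)$. Assume that:*

- *$\phi$ is $L_\phi$-Lipschitz and $I_\lambda(\phi)\ge\iota>0$;*
- *under $P_0$, the value $V(\mathbf x)$ equals a constant $V^0$.*

*There is $\Lambda\ge1$, depending only on $d$ and $L_\phi/\iota$, such that if*
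$$\lambda\ge\Lambda\qquad\text{and}\qquad\alpha^2T/m\le(\lambda/\Lambda)^{d+2}, \tag{4}$$
*then the expected regret of every algorithm, averaged over the instances $(i,\mathbf v)$, is at least $\alpha\iota T/(16\lambda^2)$.*

*Proof.* In instance $(i,\mathbf v)$, every arm other than $i$ has value $V^0$. Since $\int\Delta_{\mathbf v,\mathbf x}=0$, arm $i$ has value
$$V_i(\mathbf x)=V^0+\int(\phi-\phi(0))\,\Delta_{\mathbf v,\mathbf x}.$$
Lemma 1 gives $V_i(\mathbf v)\ge V^0+\alpha\iota/(8\lambda^2)$. It also gives $V_i(\mathbf x)\le V^0+\mathsf C L_\phi\alpha\lambda^{-2}\omega_{\mathbf v}(\mathbf x)$ for some $\mathsf C=\mathsf C(d)$.

Define $S_{i,\mathbf v}=\frac1T\sum_t\mathbf 1\{i_t=i\}\,\omega_{\mathbf v}(\mathbf x_t)\in[0,1]$. No downstream rule earns more than $V_{i_t}(\mathbf x_t)$ in expectation, so
$$\mathbb E_{i,\mathbf v}R_T\ge\frac{\alpha T}{\lambda^2}\Big(\frac\iota8-\mathsf CL_\phi\,\mathbb E_{i,\mathbf v}S_{i,\mathbf v}\Big). \tag{5}$$

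Let $\mathbb P_0$ be the distribution of the history when all arms have $P_0$. The average of $\mathbb E_0S_{i,\mathbf v}$ over the $m\lambda^d$ instances is $\lesssim1/(m\lambda^d)$. The context is a function of $\Theta$, and the distribution of the reward given the context and actions is the same in all instances. The chain rule, data processing and Lemma 1 therefore give
$$\operatorname{KL}(\mathbb P_0\,\|\,\mathbb P_{i,\mathbf v})\lesssim\alpha^2\lambda^{-2}\,T\,\mathbb E_0S_{i,\mathbf v}.$$
By the inequalities of Pinsker and Jensen, and then (4),
$$\frac1{m\lambda^d}\sum_{i,\mathbf v}\mathbb E_{i,\mathbf v}S_{i,\mathbf v}\lesssim\frac1{m\lambda^d}+\sqrt{\frac{\alpha^2T}{m\lambda^{d+2}}}\le\frac2\Lambda .$$
For $\Lambda$ large enough, the average of the bracket in (5) is at least $\iota/16$. $\square$

### A.2 Proof of Theorem 1

We first check that the value under $P_0$ is constant. The second mixture component contributes a constant to $\mathbb E\phi(\Theta)$, so only the first needs attention.

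In model (1), $\phi(\theta)=|\theta|$ and $\zeta(\mathbf x)=\|\mathbf x\|^2/(16d^2)$. For $U$ uniform on $[-2,2]$ and $|s|\le2$, we have $\mathbb E|U+s|=1+s^2/4$. The first component thus contributes
$$\tfrac12+\tfrac18\,\mathbb E\langle\mathbf W^\circ,\mathbf x\rangle^2=\tfrac12+\zeta(\mathbf x),$$
which cancels the term $-\zeta(\mathbf x)$.

Under mechanism (2), $\zeta=0$ and $\phi(\theta)=f^*(c_0+s_0\sin(\pi\theta/2))$. This function has period 4, so $\mathbb E\phi(U+s)$ does not depend on $s$.

In both cases, $\phi$ is Lipschitz and its one-sided derivatives at zero satisfy $\phi'_+>\phi'_-$. By (3) and dominated convergence,
$$I_\lambda(\phi)=\int\lambda\{\phi(s/\lambda)-\phi(0)\}\psi(s)\,\mathrm ds\ \xrightarrow[\lambda\to\infty]{}\ \frac{\phi'_+-\phi'_-}2\int|s|\psi(s)\,\mathrm ds>0. \tag{6}$$
Let $\iota$ be half this limit. Enlarge $\Lambda$ so that $I_\lambda(\phi)\ge\iota$ for all $\lambda\ge\Lambda$.

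If $d\ge2$, take $\alpha=1$ and $\lambda=\lceil\Lambda(T/m)^{1/(d+2)}\rceil$. If $d=1$, take $\alpha=\sqrt{m/T}$ and $\lambda=\lceil\Lambda\rceil$. In both cases (4) holds and $\alpha T/\lambda^2\ge\mathfrak r(m,T)/(4\Lambda^2)$. Proposition 1 completes the proof. $\square$

### A.3 Proof of Corollary 1

*(a)* Write the first prior as $\xi$ times the mean reward in (1). On the event $1\le\xi\le2$, the hypotheses of Proposition 1 hold with fixed $L_\phi$ and $\iota$.

For the second prior, $f^*(c)=\max_{|s|\le|c|}\tilde f(s)$ has one-sided derivatives $\pm|\tilde f'(0)|$ at zero. It therefore has a kink there almost surely. Use (2) with $c_0=0$ and $s_0=1$. By (6), almost every $f$ admits an integer $l$ such that $\phi$ is $l$-Lipschitz and $I_\lambda(\phi)\ge1/l$ for all $\lambda\ge l$. Some fixed $l$ then works on an event of positive probability.

For either prior, $\alpha$ and $\lambda$ can thus be chosen as in Section A.2 without depending on $f$. Apply Proposition 1 conditionally on $f$ on the event just described, and use $R_T\ge0$ elsewhere. This proves the bound on average over $\mathbf v$, and hence for some fixed $\mathbf v$.

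*(b)* The support of a centred Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space. Here that space contains all polynomials multiplied by a fixed Gaussian function, so it is dense in $C^2([-1,1]^2)$. With positive probability, $f$ and its partial derivatives up to order two are therefore within $1/10$ of those of $ac+a^2$.

On this event, $f$ is convex in $a$. Hence $f^*=\max\{f(\cdot,1),f(\cdot,-1)\}$, and $f^*$ is 2-Lipschitz. The difference $f(c,1)-f(c,-1)$ is within $1/5$ of $2c$ and has derivative at least $9/5$. So $f^*$ has a kink at a point $c_*$ with $|c_*|\le1/10$.

Use (2) with $s_0=1/2$, and write $\phi_{c_0}$ for the resulting $\phi$. As in (a), there are constants $\iota\in(0,1]$ and $l$ such that, with positive probability, $I_\lambda(\phi_{c_*})\ge2\iota$ for all $\lambda\ge l$. Moreover,
$$|I_\lambda(\phi_{c_0})-I_\lambda(\phi_{c_*})|\le4\lambda|c_0-c_*|.$$
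Draw $c_0$ uniformly from $[-1/2,1/2]$, independently of $f$. Given such an $f$, we have $I_\lambda(\phi_{c_0})\ge\iota$ with probability at least $\iota/(2\lambda)$.

Apply Proposition 1 with $\Lambda\ge l$, $\alpha=1$ and $\lambda=\lceil\Lambda T^{1/(d+2)}\rceil$. The regret averaged over $(f,c_0,\mathbf v)$ is at least a constant times $T\lambda^{-3}$. Some fixed pair $(c_0,\mathbf v)$ attains this bound. $\square$

## B Proof of the upper bound

### B.1 Selection of the scope and the upstream action

**Lemma 2.** *Let $F:\mathbb R^n\to[-L,L]$ be $L$-Lipschitz, with components $G^j$. Then $|G^j|\le M_j$ for $0\le j\le J+1$. For $j\le J$, on each cube of level $j$, the function $\mathbf x\mapsto\int G^j(\mathbf x,H(\mathbf x))\,Q_i(\mathrm dH)$ is uniformly within $\epsilon M_j$ of a polynomial of degree less than $q$ in each variable.*

*Proof.* For the last component, $|G^{J+1}|\le L2^{-J}\sqrt n\le M_{J+1}$.

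Let $j\le J$ and $\tau=2^{-j}$. The Gaussian convolution $F^{(j)}$ is entire. For $\mathbf z\in\mathbb R^n$ and $\mathbf u\in\mathbb C^n$,
$$F^{(j)}(\mathbf z+\tau\mathbf u)-F(\mathbf z)=\mathbb E\Big[\{F(\mathbf z+\tau\boldsymbol\xi)-F(\mathbf z)\}\exp\Big(\sum_l\big(\xi_lu_l-u_l^2/2\big)\Big)\Big].$$
The squared modulus of the exponential has expectation $e^{\|\mathbf u\|^2}$. By Cauchy–Schwarz, the left side has modulus at most $L\tau\sqrt{en}$ when $\|\mathbf u\|\le1$. Applying this at the scales $\tau$ and $2\tau$, and using $3\sqrt e<5$, we get
$$|G^j(\mathbf z+\tau\mathbf u)|\le M_j\qquad(\|\mathbf u\|\le1). \tag{7}$$
For $j=0$, the bound follows instead from $L+L\sqrt{en}\le M_0$.

Fix $H$ and a cube of level $j$ with centre $\mathbf x_0$. Consider the polydisc $\|\mathbf w-\mathbf x_0\|_\infty<\varrho\tau$. On it, the Schwarz lemma shows that each coordinate of $H(\mathbf w)-H(\mathbf x_0)$ has modulus at most $2B\varrho\tau/r=\tau/\sqrt n$. The same bound holds for the coordinates of $\mathbf w-\mathbf x_0$. By (7), the holomorphic function $G^j(\mathbf w,H(\mathbf w))$ is bounded by $M_j$ on the polydisc.

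The cube lies in the polydisc of half the radius. On the cube, Cauchy's estimates therefore bound the Taylor term of multi-index $(l_1,\dots,l_d)$ by $M_j2^{-l_1-\dots-l_d}$. The terms with some index at least $q$ sum to at most $d2^{d-q}M_j=\epsilon M_j$. Averaging the remaining Taylor polynomial over $H$ proves the claim. $\square$

For $b=(i,\mathbf x)\in\mathcal B$, define the optimistic value
$$\bar V_t(b)=\int F_{i,t}(\mathbf x,H(\mathbf x))\,Q_i(\mathrm dH)\in[-L,L].$$

**Lemma 3.** *For all $t$ and $b$, we have $s_t(b)\ge L$ and*
$$\mathbb E_tZ_t(b)^2\le s_t(b)^2,\qquad|\mathbb E_tZ_t(b)-\bar V_t(b)|\le\eta s_t(b)^2,\qquad\sum_{b}p_t(b)s_t(b)^2\le\Gamma^2 .$$

*Proof.* Orthonormality gives
$$\sum_{b'}p_t(b')K_t^j(b,b')^2=K_t^j(b,b),\qquad\sum_bp_t(b)K_t^j(b,b)=\dim\mathcal H_j .$$
Together with Minkowski's inequality and $|G^j_{i,t}|\le M_j$, these give the first and third displayed bounds. Each $\mathcal H_j$ contains the constants, so $K_t^j(b,b)\ge1$ and $s_t(b)\ge M_0\ge L$.

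Define $\bar V_t^j$ like $\bar V_t$, with $G^j_{i,t}$ in place of $F_{i,t}$. The $j$-th term of $Z_t(b)$ has conditional mean $(\Pi_j\bar V_t^j)(b)$, where $\Pi_j$ is the orthogonal projection onto $\mathcal H_j$ in $L^2(p_t)$.

By Lemma 2, $\bar V_t^j$ is an element of $\mathcal H_j$ plus a remainder $u$ with $|u|\le\epsilon M_j$. For $j=J+1$ we can take $u=0$. Cauchy–Schwarz gives
$$|(\Pi_j\bar V_t^j-\bar V_t^j)(b)|\le|\Pi_ju(b)|+|u(b)|\le2\epsilon M_j\sqrt{K_t^j(b,b)}.$$
The total bias is thus at most $2\epsilon s_t(b)$. Finally, $\Gamma\le10L\sqrt{nN}$ and $\log(N/\delta)\ge1$ imply $2\epsilon\le\eta L\le\eta s_t(b)$. $\square$

**Proposition 2.** *With probability at least $1-2\delta$, for all $b\in\mathcal B$,*
$$\sum_{t=1}^T\big\{\bar V_t(b)-\langle p_t,\bar V_t\rangle\big\}\lesssim\Gamma\sqrt{T\log(N/\delta)} .$$

*Proof.* If $\eta L>1$, the right side equals $\eta\Gamma^2T\ge LT$ and the claim is trivial. Assume $\eta L\le1$.

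Fix $t$ and $b$, and abbreviate $y=\eta Z_t(b)$, $v=\eta\bar V_t(b)$, $s=\eta s_t(b)$ and $g=g_t(b)$. Then $|v|\le\min\{s,1\}$. We claim that, for an absolute constant $\mathsf C_0$,
$$\mathbb E_te^{v-g}\le1,\qquad\mathbb E_te^{g}\le1+v+\mathsf C_0s^2. \tag{8}$$
If $s>1$, both inequalities follow from $2\le g\le4$.

If $s\le1$, let $\bar y=\operatorname{clip}_1(y)$. We have $|\bar y-y|\le y^2$, and $e^u\le1+u+u^2$ for $|u|\le1$. Lemma 3 then gives
$$\mathbb E_te^{\pm\bar y}\le1\pm v+3s^2\le e^{\pm v+3s^2}.$$
Since $g=\bar y+3s^2$, the lower sign proves the first part of (8). The upper sign gives $\mathbb E_te^g\le e^{v+6s^2}$. As $|v+6s^2|\le7s\le7$, Taylor's formula yields the second part.

By (8) and the last bound of Lemma 3, each of the variables
$$\prod_{t=1}^Te^{\eta\bar V_t(b)-g_t(b)}\quad(b\in\mathcal B),\qquad\prod_{t=1}^T\langle p_t,e^{g_t}\rangle\,e^{-\eta\langle p_t,\bar V_t\rangle-\mathsf C_0\eta^2\Gamma^2}$$
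has expectation at most one. By Markov's inequality, with probability at least $1-2\delta$, the first $N$ are all at most $N/\delta$ and the last is at most $1/\delta$. The update rule gives
$$\prod_t\langle p_t,e^{g_t}\rangle=\frac1N\sum_{b'}e^{\sum_tg_t(b')}\ge\frac1Ne^{\sum_tg_t(b)} .$$
Taking logarithms and combining these three bounds, we obtain
$$\sum_t\big\{\bar V_t(b)-\langle p_t,\bar V_t\rangle\big\}\le\frac{2\log(N/\delta)}\eta+\mathsf C_0\eta\Gamma^2T .$$
Substituting the value of $\eta$ completes the proof. $\square$

### B.2 Reward estimation and discretisation

Let $D_t=F_{i_t,t}(\mathbf z_t)-f_{i_t}(\mathbf z_t,\mathbf a_t)$.

**Lemma 4.** *There is an event contained in $\Omega_0$, of probability at least $1-2\delta$, on which $F_{i,t}\ge f_i^*$ for all $i$ and $t$, and*
$$\sum_{t=1}^TD_t\lesssim\sqrt{mT\beta\bar\gamma_T}+L\sqrt\beta .$$

*Proof.* The $Q_i$ do not depend on the rewards, so the usual Gaussian posterior is exact. The Gaussian tail bound and a union bound show that, with probability at least $1-\delta$,
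$$|f_i-\mu_{i,t}|\le\sqrt\beta\,\sigma_{i,t}\quad\text{on }\mathcal Z_i\times\mathcal N_i,\text{ for all }i\text{ and }t\le T.$$
We work on the intersection of this event with $\Omega_0$.

For $\mathbf z'\in\mathcal Z_i$ and $\mathbf z$ in the domain of $f_i^*$,
$$\max_{\mathbf a\in\mathcal N_i}\operatorname{UCB}_{i,t}(\mathbf z',\mathbf a)\ge f_i^*(\mathbf z')-L/T\ge f_i^*(\mathbf z)-L\|\mathbf z-\mathbf z'\|-L/T .$$
The quantity clipped in the definition of $F_{i,t}(\mathbf z)$ is therefore at least $f_i^*(\mathbf z)\in[-L,L]$. This proves $F_{i,t}\ge f_i^*$, and shows that clipping can only lower that quantity. Choosing $\mathbf z'=\mathbf z_t'$ in the minimum gives
$$D_t\le2\sqrt\beta\,\sigma_{i_t,t}(\mathbf z_t',\mathbf a_t)+3L/T .$$

The prior increment of $f_i$ between two points at distance $h$ is Gaussian and lies in $[-Lh,Lh]$ with probability at least $1/2$. Its standard deviation is thus at most $2Lh$. Conditioning cannot increase it, so $\sigma_{i,t}$ is $2L$-Lipschitz. Hence
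$$\sum_tD_t\le2\sqrt\beta\sum_t\sigma_{i_t,t}(\mathbf z_t,\mathbf a_t)+7L\sqrt\beta .$$
By Srinivas et al. (2010, Lemma 5.3), if arm $i$ is played $n_i$ times, then
$$\tfrac12\sum_{t:\,i_t=i}\log\big(1+\sigma^{-2}\sigma^2_{i,t}(\mathbf z_t,\mathbf a_t)\big)\le\gamma_i(n_i).$$
Since $\sigma_{i,t}^2\le\kappa$, it follows that $\sum_t\sigma_{i_t,t}^2(\mathbf z_t,\mathbf a_t)\lesssim m\bar\gamma_T$. Cauchy–Schwarz completes the proof. $\square$

**Lemma 5.** *On $\Omega_0$, some $b^\circ=(i,\mathbf x^\circ)\in\mathcal B$ satisfies $\mu^*-V_i(\mathbf x^\circ)\lesssim L4^{-J}$.*

*Proof.* Cauchy's estimates bound the first two derivatives of $H$. By the chain rule, the Hessian of $\mathbf x\mapsto f_i(\mathbf x,H(\mathbf x),\mathbf a)$ has norm at most $2\mathsf C_1L$, where $\mathsf C_1\lesssim1$. Maxima and averages preserve convexity, so $V_i+\mathsf C_1L\|\cdot\|^2$ is convex.

Let $(i,\mathbf x^*)$ attain $\mu^*$. Round each coordinate of $\mathbf x^*$ at random to an adjacent grid value, preserving its mean, and call the result $\tilde{\mathbf x}$. Jensen's inequality gives
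$$V_i(\mathbf x^*)\le\mathbb EV_i(\tilde{\mathbf x})+\mathsf C_1L\,\mathbb E\|\tilde{\mathbf x}-\mathbf x^*\|^2\le\mathbb EV_i(\tilde{\mathbf x})+\mathsf C_1Ld\,4^{-J}.\qquad\square$$

### B.3 Proof of Theorem 2

The event $\Omega_0$ depends only on $f_1,\dots,f_m$, and $|D_t|\le2L$ on it. By the Azuma–Hoeffding inequality, applied conditionally on these functions,
$$\sum_t\mathbb E_tD_t\le\sum_tD_t+4L\sqrt{2T\log(1/\delta)}$$
holds on $\Omega_0$ outside an event of probability $\delta$. With probability at least $1-5\delta$, this bound and the conclusions of Proposition 2 and Lemma 4 all hold.

On that event, Lemmas 4 and 5 give $\mu^*-\bar V_t(b^\circ)\lesssim L4^{-J}$. Moreover, $\langle p_t,\bar V_t\rangle=\mathbb E_tF_{i_t,t}(\mathbf z_t)$. Therefore
$$
\begin{aligned}
R_T&=\sum_t\{\mu^*-\bar V_t(b^\circ)\}+\sum_t\{\bar V_t(b^\circ)-\langle p_t,\bar V_t\rangle\}+\sum_t\mathbb E_tD_t\\
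&\lesssim LT4^{-J}+\Gamma\sqrt{T\log(N/\delta)}+\sqrt{mT\beta\bar\gamma_T}+L\sqrt{T\beta}.
\end{aligned}
$$
Let $\ell=\log(T/\delta)$. Each of $\beta$, $q$, $J+2$ and $\log(N/\delta)$ is $\lesssim\ell$. Also, $\dim\mathcal H_j\lesssim mq^d2^{jd}$ for every $j\le J+1$. Thus
$$\Gamma\lesssim L\sqrt m\,q^{d/2}\sum_{j=0}^{J+1}2^{j(d/2-1)}\lesssim L\sqrt m\,\ell^{d/2+1}\,2^{J(d_*/2-1)} .$$
By the choice of $J$, each of $T4^{-J}$, $\sqrt{mT}\,2^{J(d_*/2-1)}$ and $\sqrt T$ is $\lesssim\mathfrak r(m,T)$. The theorem follows. $\square$

## C Additional theoretical results

### C.1 Learning from rewards alone

Call an agent *reward-only* if it chooses $i_t$, $\mathbf x_t$ and a measurable rule $\pi_t:c\mapsto a$ using only its past choices and rewards. The rule is applied to the current context, which is not recorded.

**Proposition 3.** *In model (1) with $m$ arms, the minimax expected regret of reward-only agents is $m(T/m)^{(d+2)/(d+4)}$, up to logarithms and constants depending on $d$ and $\sigma$.*

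*Proof.* For the upper bound, use $\pi_t(c)=\operatorname{sign}(c)$ and run a finite-armed UCB algorithm on the arms and a grid of mesh $h$. By the argument of Lemma 5, the regret is $\widetilde O(\sqrt{mh^{-d}T}+Th^2)$. Take $h$ of order $(m/T)^{1/(d+4)}$.

For the lower bound, use the instances of Section A.1 with $\alpha=1$. Let $\varphi$ be the $\mathcal N(0,\sigma^2)$ density. Up to a known shift, the reward is $\pi(\Theta)\Theta+\varepsilon$, and $|\pi(\theta)\theta|\le|\theta|\le3$. By Lemma 1, its densities under $P_{\mathbf v}$ and $P_0$ differ at $y$ by
$$\Big|\int\{\varphi(y-\pi(\theta)\theta)-\varphi(y)\}\,\Delta_{\mathbf v,\mathbf x}(\theta)\,\mathrm d\theta\Big|\lesssim\lambda^{-2}\omega_{\mathbf v}(\mathbf x)\sup_{|u|\le3}|\varphi'(y-u)| .$$
Both densities are at least $\inf_{|u|\le3}\varphi(y-u)$. The square of the supremum divided by this infimum is integrable in $y$. The divergence per step is therefore $\lesssim\lambda^{-4}\omega_{\mathbf v}(\mathbf x)$.

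The proof of Proposition 1 now applies with $d+4$ in place of $d+2$ in (4), and with $\Lambda$ also depending on $\sigma$. Take $\lambda=\lceil\Lambda(T/m)^{1/(d+4)}\rceil$. $\square$

### C.2 Contexts for the upstream action

**Proposition 4.** *Add to model (1) a context $C_0\in[0,1]$ that is observed before $\mathbf X$ is set and may be confounded with $\mathbf W$. For every algorithm and every $T$, there is a distribution of $(C_0,U,\mathbf W)$ under which the expected regret against the best policy is at least $T/(256d^2)$.*

*Proof.* Let $C_0$ be uniform on $2T$ points. Attach an independent fair bit $\xi(c)$ to each point $c$. Set $U=0$ and $\mathbf W=\xi(C_0)\,\mathbf e_1/\sqrt d$.

If $\xi(C_0)=0$, choosing $x_1\ge1/2$ loses at least $1/(64d^2)$. If $\xi(C_0)=1$, choosing $x_1<1/2$ loses at least
$$\frac1{2\sqrt d}-\frac1{16d^2}\ge\frac1{64d^2}.$$
At each step, the value of $C_0$ is new with probability at least $1/2$. Its bit is then independent of the agent's choice of $\mathbf x$. Averaged over the bits, the loss per step is at least $1/(256d^2)$. Some fixed assignment of the bits therefore gives the stated regret. $\square$
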